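\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\begin{document}

\title{Counting the Sign Patterns That Weighted BPDN Recovers Exactly Under a Restricted Isometry Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic analyses of the weighted Basis Pursuit De-Noising (BPDN) with Partially Known Support Information (PKSI) bound the recovery error through the Restricted Isometry Constant (RIC). We ask how many of the $2^k$ sign patterns on a support of size $k$ must be recovered exactly when the RIC is at most $\delta$. We determine the worst-case fraction, with sharp constants in the inner exponents as $\delta\to0$, uniformly in the sparsity and the ambient dimension. Without PKSI, and for $k\ge\delta^{-3}$, it is $\exp(-ke^{-(1+o(1))/(2\delta^2)})$. Thus a small constant RIC already forces exponentially many recoverable patterns on every support, and $1/\sqrt{2\ln k}$ is the sharp threshold for almost all patterns. The formula with PKSI identifies the best weight. If the support estimate has $k^a$ omissions and $k^a$ false indices, where $0<a<1$, that weight is $a^{1/4}$.
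\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing \cite{CT,FR} seeks a sparse signal $\widehat{\bm x}\in\R^n$ from the data
\begin{align}
\bm b=A\widehat{\bm x}+\bm z,
\end{align}
where $A\in\R^{m\times n}$ is known and $\bm z$ is noise. An estimate $K\subseteq[n]$ of the support, called Partially Known Support Information (PKSI), can be exploited through the weights $\bm w_i=w\le1$ for $i\in K$ and $\bm w_i=1$ otherwise \cite{FMSY}. With a parameter $\lambda>0$, the weighted Basis Pursuit De-Noising (BPDN) is
\begin{align}\label{bpdn}
\min_{\bm x\in\R^n}\ \sum_{i=1}^n\bm w_i|\bm x_i|+\frac1{2\lambda}\|\bm b-A\bm x\|_2^2 .
\end{align}

The error of this model is well understood in terms of the Restricted Isometry Constant (RIC). Wang and Wang \cite{WW} bounded it under the condition
\begin{align}\label{ww}
\delta_{tk}<\sqrt{(t-d)/(t-d+\theta^2)},
\end{align}
where $d$ and $\theta$ depend on $w$ and on the quality of $K$, and both equal $1$ when $w=1$. The constrained model was treated in \cite{CZ,CL}, and the sharp threshold for the unweighted BPDN is given at every order in \cite{RZ}. The RIC also bounds the size of the computed support \cite{FTZ}. These results do not say when that support is the correct one.

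In discussing the noiseless case, Wang and Wang \cite[Remark 3, Case 3]{WW} suggested that \eqref{bpdn} might recover \emph{some} sparse signals exactly, in the non-uniform sense of Fuchs \cite{Fuchs}. The minimizer is biased when $w>0$, so what can be exact is its signed support. Least squares on that support then returns $\widehat{\bm x}$ from noiseless data. This leads to the question studied here:
\begin{quote}
Does a bound on the RIC alone force such signals to exist on every support, and how many of their sign patterns must there be?
\end{quote}

A single pattern is governed by the Fuchs, or irrepresentable, condition \cite{Fuchs,ZY}. Sample-size conditions for Gaussian matrices are given in \cite{Wain} and, with weights, in \cite{ZMHM}. Tardivel and Bogdan \cite{TB} computed the proportion of good patterns numerically for particular matrices. For a deterministic matrix, the best general estimate we know combines Hoeffding's inequality with a union bound over the columns \cite{Tropp,CP,FR}. If the RIC is $\delta$, it bounds the fraction of bad patterns by
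\begin{align}\label{union}
2(n-k)\exp\big(-w^2(1-\delta^2)/(2\delta^2)\big).
\end{align}
This is vacuous unless $\delta\lesssim1/\sqrt{\ln n}$. For a fixed $\delta$ and large $n$, it does not produce even one good pattern.

Our main contribution is a pair of matching bounds on the worst-case fraction of good patterns, neither of which depends on $n$ (Theorem \ref{main}). They yield the sharp RIC threshold for almost all patterns and the weight that maximizes it (Corollary \ref{thr} and Remark \ref{choice}). We also show that $\delta_{2k}\le w/19$ guarantees a good pattern on every support, whereas \eqref{ww} does not (Theorem \ref{exist}).

The proofs use the signing criterion with which Guo, Fang and Lu \cite{GFL} settled the Koml\'os conjecture; see also \cite{KL}. Akbas and Sra \cite{AS} used their work to count signings of matrices with bounded columns, with an exponent that decays as the inverse square of the allowed discrepancy. The columns arising here need not be bounded, and we need an exponent with Gaussian decay.

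\section{Notations and Preliminaries}

We write $\bm x_I$ for $\bm x$ with its entries outside $I$ set to zero, $A_I$ for the submatrix of columns in $I$, and $\circ$ for the entrywise product. Vectors indexed by a subset are extended by zero when needed. The $j$th row of a matrix $B$ is $B_j$.

Fix a support $E\subset[n]$ with $1\le|E|=k<n$, an estimate $K$, and a weight $w\in(0,1]$. The numbers of correct, omitted and false indices of $K$ are
\begin{align*}
p=|E\cap K|,\qquad u=|E\setminus K|,\qquad q=|K\setminus E|.
\end{align*}

\begin{definition}
The RIC $\delta_s$ of $A$ is the least $\delta\ge0$ such that $|\|A\bm x\|_2^2-\|\bm x\|_2^2|\le\delta\|\bm x\|_2^2$ for all $\lceil s\rceil$-sparse $\bm x$.
\end{definition}

\begin{definition}
A pattern $\bm s\in\{\pm1\}^E$ is \emph{recoverable} if every $\widehat{\bm x}$ with support $E$ and signs $\bm s$ admits a $c>0$ with the following property. Whenever $0<\lambda\le c$ and $\|\bm z\|_2\le c\lambda$, problem \eqref{bpdn} has a unique minimizer $\bm x^\sharp$, and $\operatorname{sgn}\bm x^\sharp=\operatorname{sgn}\widehat{\bm x}$. The fraction of the $2^k$ patterns that are recoverable is denoted by $P(A)$.
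\end{definition}

For $t>1$ and $0<\delta<1$, put
\begin{align}\label{param}
\ell=\min\{k,\lceil tk\rceil-k\},\qquad \nu=\Big\lceil\frac1{t-1}\Big\rceil,\qquad \beta=\frac{\delta}{\sqrt{1-\delta^2}}.
\end{align}
Note that $k\le\nu\ell$. Define two matrices, with rows indexed by $E^c$ and columns by $E$:
\begin{align*}
M=A_{E^c}^TA_E(A_E^TA_E)^{-1},\qquad B_{ji}=M_{ji}\,\bm w_i/\bm w_j .
\end{align*}

We need five lemmas. The first is standard, and its part (a) is the Fuchs condition.

\begin{lemma}\label{fuchs}
Let $\delta_{tk}\le\delta<1$ with $t>1$.

(a) A pattern $\bm s$ is recoverable if and only if $\|B\bm s\|_\infty<1$.

(b) Any submatrix of at most $\ell$ rows of $M$ has spectral norm at most $\beta$. Any submatrix of at most $k$ rows of $B$ has spectral norm at most $\sqrt\nu\beta/w$.
\end{lemma}

\begin{IEEEproof}
(a) Let $\bm a_j$ be the $j$th column of $A$, and let $\Pi$ project onto the orthogonal complement of the range of $A_E$. By the optimality conditions, a vector $\bm x$ with the signs of $\widehat{\bm x}$ solves \eqref{bpdn} exactly when
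\begin{align}
&\bm x_E=\widehat{\bm x}_E+(A_E^TA_E)^{-1}(A_E^T\bm z-\lambda\,\bm w_E\circ\bm s),\label{kkt1}\\
&|\bm a_j^T\Pi\bm z+\lambda\bm w_jB_j\bm s|\le\lambda\bm w_j\qquad(j\notin E).\label{kkt2}
\end{align}
If $\|B\bm s\|_\infty<1$ and $c$ is small, then \eqref{kkt1} has the right signs and \eqref{kkt2} is strict. All minimizers have the same residual, so all are supported on $E$. Injectivity of $A_E$ gives uniqueness. Conversely, suppose $|B_j\bm s|\ge1$. Since $\delta_{k+1}<1$, we have $\Pi\bm a_j\ne0$, and arbitrarily small multiples $\bm z$ of $\Pi\bm a_j$, suitably signed, violate \eqref{kkt2}.

(b) Let $\bm\mu$ be supported on $F\subseteq E^c$ with $|F|\le\ell$, and let $G$ be the Gram matrix of $A_{E\cup F}$. The vector $\bm h$ equal to $-M^T\bm\mu$ on $E$ and to $\bm\mu$ on $F$ satisfies $(G\bm h)_E=0$. Hence
\[
\|\bm h_E\|_2=\|((G-I)\bm h)_E\|_2\le\delta\|\bm h\|_2,
\]
which rearranges to $\|M^T\bm\mu\|_2\le\beta\|\bm\mu\|_2$. For $B$, split the rows into $\nu$ groups of size at most $\ell$ and use $w\le\bm w_i\le1$.
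\end{IEEEproof}

\begin{lemma}[{\cite[Corollary 2.3]{GFL}}]\label{gfl}
Let $\Omega=-\Omega\subset\R^k$ be nonempty, bounded, open and convex. Suppose a probability density $f\in W^{1,1}(\R^k)$ vanishes outside $\Omega$ and satisfies $\int|\partial_{\bm e}f|\le\kappa$ for all unit vectors $\bm e$. Then any finite family of vectors of Euclidean norm at most $1/(3\kappa)$ has a signed sum in $\Omega$.
\end{lemma}

Call a matrix $B$ with $k$ columns \emph{$\sigma$-admissible} if any submatrix of at most $k$ rows has spectral norm at most $\sigma$. The number of rows is unrestricted. Write $\gamma_j=\|B_j\|_2\le\sigma$, and call row $j$ \emph{long} if $\gamma_j\ge3\sigma/\sqrt k$. Every other row has $\ell_1$-norm below $3\sigma$. The next lemma is what removes the dependence on $n$.

\begin{lemma}\label{disc}
Let $B$ be $\sigma$-admissible, and put $\omega_j=\exp(-4\sigma^2/\gamma_j^2)$ for the long rows.

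(a) $\sum_{j\ \mathrm{long}}\omega_j\le2k$.

(b) Every $I\subseteq[k]$ has a signing $\bm s\in\{\pm1\}^I$ with $\|B\bm s\|_\infty\le18\sigma$.

(c) For $\bm y\in[-1,1]^k$ and $\bm s'\in\{\pm1\}^k$, there is $\bm s^*\in\{\pm1\}^k$ with
\[
\|B(\bm s^*-\bm y)\|_\infty\le36\sigma,\qquad \|\bm s^*-\bm s'\|_1\le\|\bm y-\bm s'\|_1 .
\]
\end{lemma}

\begin{IEEEproof}
(a) Long rows exist only if $k\ge9$. Let $\bm x$ be uniform in the Euclidean ball of radius $\sqrt k$. By admissibility, fewer than $k$ rows satisfy $|B_j\bm x|>\sigma$.

The density of $B_j\bm x/\gamma_j$ is proportional to $(1-v^2/k)_+^{(k-1)/2}$, whose integral is at most $\int e^{-v^2/4}dv<4$. It is therefore at least $e^{-v^2}/4$ for $v^2\le k/2$. For a long row, $y=\sigma/\gamma_j$ lies in $[1,\sqrt k/3]$. Integrating over $y<|v|<2y$ gives $\Pr(|B_j\bm x|>\sigma)\ge\omega_j/2$. Summing over $j$ proves (a).

(b) We use a squared-cosine cutoff and Fisher information, as in \cite{SV,GFL}, together with a Gaussian factor. Let $\phi$ be the even function equal to $1$ on $[0,3\sigma]$, to $\cos^2(\pi(v-3\sigma)/(4\sigma))$ on $[3\sigma,5\sigma]$, and to $0$ beyond. It is log-concave and has a Lipschitz derivative. The function $\chi=-(\ln\phi)''$ vanishes for $|v|<3\sigma$ and satisfies $\chi\phi=\pi^2/(8\sigma^2)$ for $3\sigma<|v|<5\sigma$. Let $\bm x$ have density
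\[
f(\bm x)\propto e^{-\|\bm x\|_2^2/2}\prod_{j\ \mathrm{long}}\phi(B_j\bm x).
\]
For a long row, $B_j\bm x$ has density $\phi(v)e^{-v^2/(2\gamma_j^2)}h(v)$. Here $h$ is even, and it is log-concave by Pr\'ekopa's theorem on marginals. So $h$ is nonincreasing in $|v|$. With $g$ standard normal, it follows that
\[
\Ex\chi(B_j\bm x)\le\frac{\pi^2}{8\sigma^2}\cdot\frac{\Pr(|g|>3\sigma/\gamma_j)}{\Pr(|g|\le3\sigma/\gamma_j)}\le\frac{\pi^2\omega_j}{48\sigma^2}.
\]
The last step holds because the numerator is at most $\frac{2}{3\sqrt{2\pi}}e^{-1/2}\omega_j$ and the denominator exceeds $0.99$.

Let $\bm e$ be a unit vector. By (a) and $\omega_j\le1$, the sum $\sum_j\omega_j(B_j\bm e)^2$ is at most the sum of the $2k$ largest values of $(B_j\bm e)^2$, hence at most $2\sigma^2$. Since $\int\partial_{\bm e}^2f=0$, the Cauchy--Schwarz inequality gives
\[
\Big(\int|\partial_{\bm e}f|\Big)^2\le\Ex(\partial_{\bm e}\ln f)^2
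=1+\sum_{j\ \mathrm{long}}(B_j\bm e)^2\,\Ex\chi(B_j\bm x)\le1+\frac{\pi^2}{24}<\Big(\frac65\Big)^2 .
\]
Multiply $f$ by $(1-\|\bm x\|_2/R_0)_+$ and renormalize. For large $R_0$, the bound $6/5$ persists in every direction. Apply Lemma \ref{gfl} to the coordinate vectors indexed by $I$, scaled by $5/18$, with
\[
\Omega=\{\bm x:\|\bm x\|_2<R_0,\ |B_j\bm x|<5\sigma\text{ for all long }j\}.
\]
This gives $|B_j\bm s|<18\sigma$ for the long rows. The other rows satisfy this for every signing.

(c) This is the rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV}. By approximation, assume that $\bm y\in2^{-r_0}\mathbb Z^k$. For $r=r_0,\dots,1$, move the coordinates outside $2^{1-r}\mathbb Z$ by $2^{-r}$ times a signing from (b). Finally, move the zero coordinates by such a signing. The vector stays in the cube and ends at a vertex. Its image under $B$ moves by at most $18\sigma\sum_{r\ge0}2^{-r}=36\sigma$ in the maximum norm. Each signing can be negated, so we can ensure that the affine function $\|\bm y-\bm s'\|_1=k-\langle\bm y,\bm s'\rangle$ never increases.
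\end{IEEEproof}

The next lemma bounds the cost of correcting a random sign vector. Its random rounding step is a form of Maurey's empirical method \cite{Pisier}.

\begin{lemma}\label{corr}
Let $(D,c)$ be either $([-1,1],1)$ or $([0,1],2)$. Let $C$ be a matrix with $k$ columns and row norms at most $\gamma_j$. Let $\tau>0$, and assume that $\vartheta_j=\exp(-\tau^2/(2c\gamma_j^2))\le1/3$, where $\vartheta_j=0$ if $\gamma_j=0$. Then there is a map $\bm s\mapsto\bm\xi\in D^k$ on $\{\pm1\}^k$ such that, for uniform $\bm s$,
\[
\|C((\bm1-\bm\xi)\circ\bm s)\|_\infty\le\tau,\qquad \Ex\exp\Big(\frac{\|\bm\xi\|_2^2}{2c}\Big)\le\exp\Big(3\sum_j\vartheta_j\Big).
\]
\end{lemma}

\begin{IEEEproof}
Discard the zero rows. Let $\bm\xi$ minimize $\|\bm\xi\|_2^2/(2c)$ over $D^k$ under the stated constraint, which $\bm\xi=\bm1$ satisfies. By the minimax theorem, the minimum is
\[
V(\bm s)=\sup_{\bm\mu}\big[\Psi(\bm\mu)-\tau\|\bm\mu\|_1\big],\qquad \Psi(\bm\mu)=\sum_i\psi\big(\bm s_i(C^T\bm\mu)_i\big),
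\]
where $\psi(v)=\min_{\xi\in D}[(1-\xi)v+\xi^2/(2c)]$. The minimizing $\xi$ is the point of $D$ nearest to $cv$, so $\psi'$ is $c$-Lipschitz. We claim that
\begin{align}\label{mgf}
e^{\psi(v)}+e^{\psi(-v)}\le2\qquad(v\ge0).
\end{align}
In the first case, $v-\psi(v)$ is even and has derivative $\min\{v,1\}\ge\tanh v$ for $v\ge0$. It is thus at least $\ln\cosh v$, which gives \eqref{mgf}. In the second case $\psi(-v)=-v$, while $\psi(v)=v-v^2$ on $[0,1/2]$ and $\psi$ is constant afterwards. The function $\ln(2-e^{-v})$ is increasing, has value $0$ and slope $1$ at the origin, and has second derivative at least $-2$. It therefore dominates $\psi(v)$, which again gives \eqref{mgf}. Consequently, $\Ex e^{\Psi(\bm\mu)}\le1$ for each fixed $\bm\mu$.

Put $h_j=\tau/(c\gamma_j^2)$ and $\mathcal L=\prod_jh_j\mathbb Z$. Fix $\bm s$ and $\bm\mu$. Round each $\bm\mu_j$ independently, without bias, to a neighboring point $\tilde{\bm\mu}_j$ of $h_j\mathbb Z$. Then $\Ex|\tilde{\bm\mu}_j|=|\bm\mu_j|$ and $\operatorname{Var}\tilde{\bm\mu}_j\le h_j|\bm\mu_j|$. Hence
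\[
\Psi(\bm\mu)-\Ex\Psi(\tilde{\bm\mu})\le\frac c2\sum_j\gamma_j^2h_j|\bm\mu_j|=\frac\tau2\|\bm\mu\|_1 .
\]
It follows that $V(\bm s)\le\sup_{\bm\mu\in\mathcal L}[\Psi(\bm\mu)-\tau\|\bm\mu\|_1/2]$. Averaging now over $\bm s$,
\[
\Ex e^{V(\bm s)}\le\sum_{\bm\mu\in\mathcal L}e^{-\tau\|\bm\mu\|_1/2}=\prod_j\frac{1+\vartheta_j}{1-\vartheta_j}\le\exp\Big(3\sum_j\vartheta_j\Big).
\]
\end{IEEEproof}

For a Gaussian vector, \v{S}id\'ak's inequality \cite{Sidak} bounds the probability of an intersection of symmetric slabs from below by the product of their probabilities. Our last lemma is a substitute for random signs and admissible matrices.

\begin{lemma}\label{count}
For $0<\varepsilon\le1/10$ and $H\ge1$, there are $\sigma_0,C_0>0$ with the following property. Let $B$ be $\sigma$-admissible with $0<\sigma\le\sigma_0$, let $\tau=1-5\varepsilon$, and suppose that
\begin{align}\label{Ndef}
N\ge\sum_{j\ \mathrm{long}}e^{-\tau^2/(2\gamma_j^2)},\qquad N\ge ke^{-H/\sigma^2}.
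\end{align}
Then $\mathcal G=\{\bm s\in\{\pm1\}^k:\|B\bm s\|_\infty<1\}$ satisfies $|\mathcal G|\ge2^k\exp(-\sigma^{-C_0}N)$.
\end{lemma}

\begin{IEEEproof}
We transform a uniform sign vector $\bm s$ into a random element of $\mathcal G$ while losing little Shannon entropy, denoted by $\Ent$. Take $\sigma_0<\varepsilon/36$. We may then discard the rows that are not long, and the hypothesis $\vartheta_j\le1/3$ holds in both uses of Lemma \ref{corr} below. Put $L=H/\sigma^2$ and $D_0=4(H+1)/\varepsilon^2$. Choose an integer $T\ge10$, depending only on $\varepsilon$ and $H$, such that $\eta=1/T$ satisfies
\begin{align}\label{eta}
(3e\eta D_0)^{\varepsilon^2/D_0}\le e^{-(H+1)}.
\end{align}
Finally, put $Q=(3LT^2)^T$.

\textbf{Step 1}: \emph{A correction that stays in the cube.}
For each $I\subseteq[k]$, apply the first case of Lemma \ref{corr} to the columns outside $I$. It gives a vector $\bm d(I)$, depending on $\bm s$ and vanishing on $I$, with
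\[
\|\bm d(I)\|_\infty\le1,\qquad\|B(\bm s_{I^c}-\bm d(I))\|_\infty\le\tau,\qquad\Ex e^{\|\bm d(I)\|_2^2/2}\le e^{3N}.
\]
Let $Z=\max_I(\|\bm d(I)\|_2^2/2-L|I|)\ge0$. Then $\Ex e^Z\le e^{3N}(1+e^{-L})^k\le e^{4N}$, so $\Ex Z\le4N$.

The corrected vectors may leave the cube, so we average several of them. Define
\[
I_1=\emptyset,\qquad I_{r+1}=I_r\cup\{i:|\bm d(I_r)_i|>\eta\},\qquad J=I_{T+1},
\]
and set
\[
\bar{\bm y}=\frac1T\sum_{r=1}^T\big(\bm s_{I_r^c}-\bm d(I_r)\big),\qquad\bm y=(1-2\eta)\bar{\bm y}.
\]
With $X_r=Z+L|I_r|$ we have $\|\bm d(I_r)\|_2^2\le2X_r$. Hence $X_{r+1}\le X_r+2LT^2X_r\le3LT^2X_r$. As $X_1=Z$, we obtain
\begin{align}\label{close}
|J|\le QZ,\qquad\|\bar{\bm y}-\bm s\|_2^2\le\max_{r\le T}\big(|I_r|+\|\bm d(I_r)\|_2^2\big)\le3X_T\le QZ.
\end{align}
For each $i$, the inequality $|\bm d(I_r)_i|>\eta$ holds for at most one $r$. Thus $\|\bar{\bm y}\|_\infty\le1+2\eta$. Also $|\bar{\bm y}_i-\bm s_i|\le\eta$ for $i\notin J$. Therefore
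\begin{align}\label{yprop}
\bm y\in[-1,1]^k,\qquad\|B\bm y\|_\infty\le\tau,\qquad|\bm y_i|\ge1-3\eta\quad(i\notin J).
\end{align}

\textbf{Step 2}: \emph{Independent rounding.}
Given $\bm s$, let $\bm s'$ have independent $\pm1$ entries with mean vector $\bm y$. If the mean vector were $(1-2\eta)\bm s$, the unconditional law would be uniform. The relative entropy of a sign with mean $y$ with respect to one with mean $y_0$ is at most the $\chi^2$-divergence $(y-y_0)^2/(1-y_0^2)$. Joint convexity of relative entropy and \eqref{close} now give
\begin{align}\label{ent}
k\ln2-\Ent(\bm s')\le\frac{\Ex\|\bm y-(1-2\eta)\bm s\|_2^2}{1-(1-2\eta)^2}\le2TQN.
\end{align}

\textbf{Step 3}: \emph{Repairing the rounding error.}
Given $\bm s$, let $\bm s''$ be an independent copy of $\bm s'$, and put
\[
R=\{i\notin J:\bm s'_i\ne\bm s''_i\}.
\]
Given $\bm s$, the indices outside $J$ enter $R$ independently, with probabilities $(1-\bm y_i^2)/2\le3\eta$. Given $(\bm s,R)$, the signs of $\bm s'$ on $R$ are independent and uniform.

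Form $\tilde B$ by replacing with zero all entries satisfying $|B_{ji}|>\gamma_j^2/\varepsilon$. This removes $\ell_1$-mass at most $\varepsilon$ from each row. Let $\tilde\gamma_j^2=\sum_{i\in R}\tilde B_{ji}^2$. Given $\bm s$, the variable $Y=\varepsilon^2\tilde\gamma_j^2/\gamma_j^4$ is a sum of independent $[0,1]$-valued terms, with mean at most $\mu=3\eta\varepsilon^2/\gamma_j^2$. Apply Chernoff's bound $\Pr(Y\ge a)\le(e\mu/a)^a$ at $a=\varepsilon^2/(D_0\gamma_j^2)$. By \eqref{eta},
\[
\Pr(\tilde\gamma_j^2\ge\gamma_j^2/D_0)\le e^{-(H+1)/\gamma_j^2}.
\]
On the complementary event, $e^{-\varepsilon^2/(4\tilde\gamma_j^2)}\le e^{-(H+1)/\gamma_j^2}$. Using both parts of \eqref{Ndef},
\begin{align}\label{tiny}
\Ex\sum_je^{-\varepsilon^2/(4\tilde\gamma_j^2)}\le2\sum_je^{-(H+1)/\gamma_j^2}\le2e^{-L}N\le2N^2/k.
\end{align}

Conditionally on $(\bm s,R)$, apply the second case of Lemma \ref{corr} to the columns of $\tilde B$ in $R$, with threshold $\varepsilon$. We obtain $\bm\xi\in[0,1]^k$, supported on $R$. Restoring the removed entries gives
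\[
\|B((\bm1-\bm\xi)\circ\bm s'_R)\|_\infty\le2\varepsilon .
\]
Jensen's inequality and \eqref{tiny} give $\Ex\|\bm\xi\|_2^2\le24N^2/k$, and hence $\Ex\|\bm\xi\|_1\le5N$. Define
\[
\bm y'=\bm y+2\,\Ex\big[(\bm1-\bm\xi)\circ\bm s'_R\,\big|\,\bm s,\bm s'\big].
\]
For $i\in J$ we have $\bm y'_i=\bm y_i$. For $i\notin J$ we have $2(\bm s'_R)_i=\bm s'_i-\bm s''_i$, so
\[
\bm y'_i=\bm s'_i\big(1-2\Ex[\bm\xi_i\mid\bm s,\bm s']\big).
\]
Together with \eqref{close} and \eqref{yprop}, this shows that $\bm y'\in[-1,1]^k$ and
\begin{align}\label{yp}
\|B\bm y'\|_\infty\le\tau+4\varepsilon=1-\varepsilon,\qquad\Ex\|\bm y'-\bm s'\|_1\le2\Ex|J|+10N\le(8Q+10)N.
\end{align}

\textbf{Step 4}: \emph{Counting.}
Apply Lemma \ref{disc}(c) to $\bm y'$ and $\bm s'$. Since $36\sigma<\varepsilon$, the resulting $\bm s^*$ always lies in $\mathcal G$. By \eqref{yp}, its Hamming distance $\Delta$ from $\bm s'$ has mean at most $(4Q+5)N$. Compare the law of $\bm s'$ given $\bm s^*$ with the law proportional to $e^{-L\Delta}$. Nonnegativity of relative entropy gives
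\[
\Ent(\bm s'\mid\bm s^*)\le L\,\Ex\Delta+k\ln(1+e^{-L})\le\big(L(4Q+5)+1\big)N.
\]
Combining this with \eqref{ent},
\[
\ln|\mathcal G|\ge\Ent(\bm s^*)\ge\Ent(\bm s')-\Ent(\bm s'\mid\bm s^*)\ge k\ln2-\big(2TQ+L(4Q+5)+1\big)N.
\]
The coefficient of $N$ is $O(\sigma^{-2T-2})$, with a constant depending only on $\varepsilon$ and $H$. The lemma follows with $C_0=2T+3$ after decreasing $\sigma_0$.
\end{IEEEproof}

\section{Main Results}

The answer to our question is expressed through the function
\begin{align}\label{Lambda}
\Lambda(\delta)=\min\{u,q\}\,e^{-w^2/(2\delta^2)}+\big(u+\min\{p,q\}\big)\,e^{-1/(2\delta^2)}+p\,e^{-1/(2w^2\delta^2)}.
\end{align}

\begin{theorem}\label{main}
For $t>1$, $w\in(0,1]$ and $\zeta\in(0,1)$, there is $\delta_0=\delta_0(t,w,\zeta)>0$ such that the following holds for all $0<\delta\le\delta_0$ and all $n$, $k$, $E$ and $K$.

(a) Every matrix $A$ with $\delta_{tk}\le\delta$ satisfies
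\[
P(A)\ge\exp\big(-\Lambda((1+\zeta)\delta)\big).
\]

(b) If $n\ge|E\cup K|+k$, some matrix $A$ with $\delta_{tk}\le\delta$ satisfies
\[
P(A)\le e^{\delta}\exp\big(-\Lambda((1-\zeta)\delta)\big).
\]
The factor $e^\delta$ can be omitted if each of $p$ and $u$ is either zero or at least $\delta^{-3}$.
\end{theorem}

\begin{corollary}\label{thr}
Fix $t>1$, $w\in(0,1]$ and $c>0$. Let $k\to\infty$, with $n$, $E$ and $K$ varying arbitrarily, and put
\[
\Gamma=\max\big\{w^{-2}\ln\min\{u,q\},\ \ln(u+\min\{p,q\}),\ w^2\ln p\big\},
\]
where $\ln0=-\infty$. If $c<1$, then $P(A)\to1$ uniformly over the matrices with $\delta_{tk}\le c/\sqrt{2\Gamma}$. If $c>1$ and $n\ge|E\cup K|+k$, there are such matrices with $P(A)\to0$.
\end{corollary}

\begin{theorem}\label{exist}
(a) If $\delta_{tk}\le w/(19\sqrt\nu)$, and in particular if $\delta_{2k}\le w/19$, then for every $K$, every support of size $k$ carries a recoverable pattern.

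(b) If $u,q\ge1$, some matrix whose RICs of all orders are at most $w/\sqrt{1+w^2}$ has $P(A)=0$. If $w=1$ and $2\le k\le n-2$, the same holds with the bound $1/\sqrt3$.
\end{theorem}

\begin{remark}[\textbf{Three Scales of the RIC}]
Take $K=\emptyset$ and $w=1$, so that $\Lambda(\delta)=ke^{-1/(2\delta^2)}$. By Lemma \ref{fuchs}, \emph{all} patterns are recoverable when $\beta\sqrt k<1$, that is, when $\delta<1/\sqrt{k+1}$. This constant is familiar from orthogonal matching pursuit \cite{Mo}. For \emph{almost all} patterns, the sharp threshold is $1/\sqrt{2\ln k}$, in place of the $1/\sqrt{2\ln n}$ supplied by \eqref{union}. For \emph{exponentially many} patterns, say $2^{0.99k}$, a small absolute bound on $\delta_{2k}$ suffices. On the other hand, the last example in Theorem \ref{exist} satisfies \eqref{ww} for all $t>3/2$ and has no recoverable pattern on $E$.
\end{remark}

\begin{remark}[\textbf{Weight Choice}]\label{choice}
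When more than half of $K$ is correct, condition \eqref{ww} is weakest at $w=0$. For exact recovery of almost all patterns, the best fixed weight minimizes $\Gamma$, and the conclusion is different.

\textbf{Case 1)}: Let $u=k^{a+o(1)}$ and $q=k^{b+o(1)}$ with $0<a,b<1$. Then
\[
\Gamma/\ln k\to\max\big\{w^{-2}\min\{a,b\},\ \max\{a,b\},\ w^2\big\},
\]
which is minimized at $w=\min\{a,b\}^{1/4}$. If $a=b$, this minimizer is unique, and it raises the threshold by the factor $a^{-1/4}$ over the unweighted BPDN.

\textbf{Case 2)}: Let $u$ and $q$ be fixed positive fractions of $k$. Then $\Gamma\sim w^{-2}\ln k$. Every $w<1$ lowers the threshold by the factor $w$, even if $99\%$ of $K$ is correct.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{main}(a)]
By Lemma \ref{fuchs}, $B$ is $\sigma$-admissible with $\sigma=\sqrt\nu\beta/w$. Put
\[
\varepsilon=\zeta/20,\qquad\tau=1-5\varepsilon,\qquad a=\tau^2-8\sigma^2 .
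\]
Since $1/\tau\le1+\zeta/3$, for small $\delta$ we have $\sigma^2\le a/4$ and $\beta/\sqrt a\le(1+\zeta/2)\delta$. The function $\Phi(v)=e^{-a/(2v)}$, with $\Phi(0)=0$, is increasing and convex on $[0,a/4]$.

Let $F$ index the $\ell$ long rows of largest norm, or all long rows if there are fewer. For a long row, $e^{-\tau^2/(2\gamma_j^2)}=\omega_j\Phi(\gamma_j^2)$. If that row is outside $F$, then $\Phi(\gamma_j^2)\le\ell^{-1}\sum_{j'\in F}\Phi(\gamma_{j'}^2)$. Lemma \ref{disc}(a) and $k\le\nu\ell$ therefore give
\begin{align}\label{top}
\sum_{j\ \mathrm{long}}e^{-\tau^2/(2\gamma_j^2)}\le(1+2\nu)\sum_{j\in F}\Phi(\gamma_j^2).
\end{align}

By Lemma \ref{fuchs}(b), the array $S_{ji}=M_{ji}^2/\beta^2$, with $j\in F$ and $i\in E$, has all row and column sums at most $1$. Moreover, $\gamma_j^2=\sum_iS_{ji}\beta^2\bm w_i^2/\bm w_j^2$ and $\beta^2\bm w_i^2/\bm w_j^2\le\sigma^2$. Convexity and $\Phi(0)=0$ give
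\begin{align}\label{jensen}
\sum_{j\in F}\Phi(\gamma_j^2)\le\sum_{j\in F}\sum_{i\in E}S_{ji}\,\Phi(\beta^2\bm w_i^2/\bm w_j^2).
\end{align}
The pairs $(i,j)$ fall into four blocks:
\[
\begin{array}{c|c|c|c}
i\in&j\in&\bm w_j/\bm w_i&\text{bound on }\sum S_{ji}\\\hline
E\setminus K&K\setminus E&w&\min\{u,q\}\\
E\cap K&K\setminus E&1&\min\{p,q\}\\
E\setminus K&(E\cup K)^c&1&u\\
E\cap K&(E\cup K)^c&1/w&p
\end{array}
\]
Hence the right side of \eqref{jensen} is at most $\Lambda(\beta/\sqrt a)$.

By \eqref{top}, the number $N=(1+2\nu)\Lambda(\beta/\sqrt a)$ satisfies the first inequality in \eqref{Ndef}. Since $p+u=k$, we also have $N\ge ke^{-1/(2w^2\beta^2)}$. This gives the second inequality with $H=\nu/w^4$. Lemmas \ref{fuchs}(a) and \ref{count} now yield
\[
-\ln P(A)\le\sigma^{-C_0}(1+2\nu)\,\Lambda((1+\zeta/2)\delta).
\]
For $0<x<y$, definition \eqref{Lambda} implies $\Lambda(x)\le e^{-w^2(x^{-2}-y^{-2})/2}\Lambda(y)$. Take $x=(1+\zeta/2)\delta$ and $y=(1+\zeta)\delta$. For small $\delta$, the exponential factor absorbs $\sigma^{-C_0}(1+2\nu)$. Every smallness requirement depends only on $t$, $w$ and $\zeta$.
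\end{IEEEproof}

For the examples, we first show that every matrix $M$ of spectral norm at most $\beta$ arises from some $A$ with RICs at most $\delta$. List the indices of $E$ first, and let $A=G^{1/2}$, where
\begin{align}\label{gram}
G=\begin{pmatrix}(1-\delta^2)I&(1-\delta^2)M^T\\(1-\delta^2)M&(1+\delta^2)I\end{pmatrix}.
\end{align}
The matrix $(G-I)^2$ is block diagonal, with norm at most $\delta^4+(1-\delta^2)^2\beta^2=\delta^2$. Thus $G$ is positive definite, all RICs of $A$ are at most $\delta$, and $A_{E^c}^TA_E(A_E^TA_E)^{-1}=M$.

Each $M$ used below has at most $k$ nonzero rows. To obtain $m\ll n$, one can apply \eqref{gram} only to $E$ and those rows, and take the direct sum with any matrix satisfying $\delta_{tk}\le\delta$ on the remaining indices.

\begin{IEEEproof}[Proof of Theorem \ref{main}(b)]
For each block $I\times J$ in the table, let $\varrho$ be its ratio $\bm w_j/\bm w_i$. Since $|(E\cup K)^c|\ge k$, the quantity $\Lambda((1-\zeta)\delta)$ is the sum of the four terms
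\begin{align}\label{term}
\min\{|I|,|J|\}\exp\Big(-\frac{\varrho^2}{2(1-\zeta)^2\delta^2}\Big).
\end{align}
Put $r=\lceil\delta^{-3}\rceil$. For small $\delta$, the blocks with $|I|<r$ contribute at most $4re^{-w^2/(2\delta^2)}\le\delta$. They contribute nothing if each of $p$ and $u$ is zero or at least $\delta^{-3}$. If no other block contributes, the identity matrix proves the claim. Otherwise, choose the block with $|I|\ge r$ whose term is largest.

Let $N_0=\min\{\lfloor|I|/r\rfloor,|J|\}$, so that $N_0\ge\min\{|I|,|J|\}/(2r)$. Assign disjoint $r$-subsets of $I$ to $N_0$ rows in $J$. Let each such row of $M$ equal $\beta/\sqrt r$ on its subset, and set all other entries to zero. Then $M$ has spectral norm $\beta$, and we take $A$ from \eqref{gram}.

For uniform $\bm s$, the $N_0$ events $|B_j\bm s|\ge1$ are independent. Each occurs when a sum of $r$ signs has modulus at least $\varrho\sqrt r/\beta$. Let $yr$ be the least attainable value of that sum at or above this level. Then $y=\varrho/(\beta\sqrt r)+O(1/r)=O(\sqrt\delta)$. The standard entropy bound for binomial coefficients shows that each event has probability
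\[
\pi_0\ge\frac{\exp(-r(y^2/2+O(y^4)))}{r+1}=\exp\Big(-(1+o(1))\frac{\varrho^2}{2\delta^2}\Big)\qquad(\delta\to0).
\]
The error terms depend only on $\delta$ and $w$. Hence, for small $\delta$, the product $N_0\pi_0$ is at least four times the chosen term \eqref{term}. The claim follows from $P(A)=(1-\pi_0)^{N_0}\le e^{-N_0\pi_0}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{thr}]
We have $\Gamma\ge w^2\ln(k/2)\to\infty$. For $c'>0$, each of the three terms of $\Lambda(c'/\sqrt{2\Gamma})$ has the form $n_\varrho e^{-\varrho^2\Gamma/c'^2}$ with $\varrho\in\{w,1,1/w\}$. By the definition of $\Gamma$, we have $n_\varrho\le e^{\varrho^2\Gamma}$, with equality for at least one term. So $\Lambda(c'/\sqrt{2\Gamma})$ tends to $0$ if $c'<1$ and to $\infty$ if $c'>1$. Apply Theorem \ref{main} with $\zeta$ so small that $(1+\zeta)c<1$ in the first case and $(1-\zeta)c>1$ in the second.
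\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{exist}]
(a) With $\delta=w/(19\sqrt\nu)$ we have $\sigma=\sqrt\nu\beta/w\le1/\sqrt{360}<1/18$. Lemma \ref{disc}(b) gives a pattern with $\|B\bm s\|_\infty<1$, and Lemma \ref{fuchs}(a) shows that it is recoverable.

(b) For $\delta=w/\sqrt{1+w^2}$ we have $\beta=w$. Let $M$ have a single nonzero entry $M_{ji}=w$, with $j\in K\setminus E$ and $i\in E\setminus K$. For $w=1$ and $\delta=1/\sqrt3$ we have $\beta=1/\sqrt2$. In this case let the only nonzero block of $M$ be
\[
\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
In both cases $M$ has spectral norm $\beta$, and $\|B\bm s\|_\infty=1$ for every pattern. The matrix given by \eqref{gram} therefore has $P(A)=0$.
\end{IEEEproof}

\section{Conclusion}

A small RIC forces the weighted BPDN to recover many sign patterns exactly on every support, whatever the ambient dimension. The worst-case fraction is governed by the three terms of \eqref{Lambda}, which also determine the threshold for almost all patterns and the best fixed weight. The count is sharp as $\delta\to0$, and we have not optimized the range $\delta\le\delta_0$ in which it holds. We have also not determined the largest bound on $\delta_{2k}$ that guarantees one recoverable pattern on every support. For $w=1$, Theorem \ref{exist} places it between $1/19$ and $1/\sqrt3$.

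\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab, and \"O. Y{\i}lmaz, ``Recovering compressively sampled signals using partial support information,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{WW} W. Wang and J. Wang, ``Deterministic analysis of weighted BPDN with partially known support information,'' arXiv:1903.00902.
\bibitem{CZ} T. T. Cai and A. Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{CL} W. Chen and Y. Li, ``Recovery of signals under the high order RIP condition via prior support information,'' arXiv:1603.03464.
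\bibitem{RZ} R. Y. Zhang, ``Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO,'' arXiv:2608.29018.
\bibitem{FTZ} S. Foucart, E. Tadmor, and M. Zhong, ``On the sparsity of LASSO minimizers in sparse data recovery,'' arXiv:2004.04348.
\bibitem{Fuchs} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{ZY} P. Zhao and B. Yu, ``On model selection consistency of Lasso,'' \emph{J. Mach. Learn. Res.}, vol. 7, 2006.
\bibitem{Wain} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy recovery of sparsity,'' arXiv:math/0605740.
\bibitem{ZMHM} J. Zhang, U. Mitra, K.-W. Huang, and N. Michelusi, ``A new result of the scaling law of weighted L1 minimization,'' arXiv:1509.07947.
\bibitem{TB} P. J. C. Tardivel and M. Bogdan, ``On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising,'' arXiv:1812.05723.
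\bibitem{Tropp} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, 2008.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{GFL} S. Guo, E. X. Fang, and J. Lu, ``Vector balancing via directional total variation,'' arXiv:2609.11189.
\bibitem{KL} S. R. Karingula and S. Lovett, ``An elementary proof of the Koml\'os conjecture,'' arXiv:2609.20979.
\bibitem{AS} E. Akbas and S. Sra, ``Boolean small-ball inequalities for discrepancy theory,'' arXiv:2609.20785.
\bibitem{SV} G. Smirnov and R. Vershynin, ``Discrepancy and Fisher information,'' arXiv:2605.13107.
\bibitem{LSV} L. Lov\'asz, J. Spencer, and K. Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol. 7, 1986.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
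\bibitem{Sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol. 62, 1967.
\bibitem{Mo} Q. Mo, ``A sharp restricted isometry constant bound of orthogonal matching pursuit,'' arXiv:1501.01708.
\end{thebibliography}

\end{document}
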